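# What a digital interface must know: the cost of uncertain gains in layered Gaussian relay networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—A Gaussian relay network can be operated within a bounded gap of its capacity over a digital interface, on which every relay recovers a noise-free signal. The interface of Anand and Kumar is built from the integer parts of the channel gains, and the source needs all of them to prune its codebook. We ask whether the transmitters can manage with less when the relays know their incoming gains exactly and may adapt what they decode to them.

We show that such adaptation never increases the rate. Consider any layered network whose gains have finite variance, are i.i.d. over coherence intervals of fixed length, and are independent across hops. Every rate achievable with noise-free relay signals is achievable with signals that depend only on the message and on the channel estimates known to all nodes. This holds exactly, at every SNR and for estimates of any quality. The proof rests on a blowing-up lemma for entropy.

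We then find the price of each missing bit. Let two layers of $K$ relays be joined by a strong, nominally orthogonal channel, with sufficiently strong links to the source and destination. If the last $b$ bits of each integer part vary independently in every channel use, the best digital interface falls short of capacity by $2(K-1)b+O(K\log(K+b))$ bits, uniformly in the SNR.

## I. Introduction

Anand and Kumar [1], [2] showed that pruning turns any code for the discrete superposition model into a code for the Gaussian relay network, with a rate loss independent of the gains. The relays of the resulting code forward no noise. This distinguishes it from quantize-map-and-forward [3], which also comes within a bounded gap of capacity.

The two schemes also need different channel knowledge. Quantizing relays can leave knowledge of the gains to the destination. To prune, the source must compute the noiseless reception of every relay, so it must know every gain to within a bounded error. The number of bits involved grows with the SNR. Is this precision needed only for pruning, or for every digital interface?

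The difficulty is that a relay may choose what to decode after seeing its gains. The decoded signal can be any function of the message and of the whole fading sequence. Conditioning on such a signal makes the channel input depend on the fading, and the usual converses for channels with uncertain gains no longer apply.

We prove that this freedom adds no rate in layered networks with i.i.d. fading (Theorem 3.1). We then bound the rate of digital codes when $b$ bits of each gain are unknown (Theorem 5.1). For a three-hop network the bounds agree up to a term logarithmic in $b$ (Corollary 5.2). They show that a bounded gap requires the precision of the discrete superposition model, up to a bounded number of bits.

### A. Summary of previous work

Pruning was extended to broadcast traffic in [4], and distributed decode-forward [5] attains a gap linear in the number of nodes with noise-free relaying. Both use channel knowledge at the source.

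In compute-and-forward [6], a relay decodes an equation whose coefficients can depend on its gains. Niesen and Whiting [7] showed that the lattice implementation has at most two degrees of freedom for almost all fixed gains, while an alignment scheme using transmitter knowledge achieves all of them. Their upper bound concerns that implementation only. Computation alignment [8] achieves a bounded gap under Rayleigh fading, again with full transmitter knowledge.

The closest converse is that of Davoodi and Jafar [9] for broadcasting with imprecise gains. There each receiver wants a message that is independent of the channel. Theorem 3.1 reduces arbitrary digital codes to a setting where their method applies, and Lemma 5.3 is a finite-SNR version of their bound.

Lemma 4.1 is an analogue, for families of random variables, of the blowing-up lemma of Ahlswede, Gács and Körner [10]. Its proof borrows the comparison of edges and diagonals of a cube from the theory of metric type [11], [12]. The distance it uses is modeled on the distance between filtrations of a vector space; see [13].

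## II. Model

### A. System model

The nodes $\{0,\ldots,M\}$ are arranged in layers $\mathcal V_0=\{0\},\mathcal V_1,\ldots,\mathcal V_L=\{M\}$. Node $0$ is the source and node $M$ is the destination. Time is divided into coherence intervals of a fixed number $\tau$ of channel uses, which we call *letters*. In letter $t$, node $j\in\mathcal V_\ell$ receives

$$y_j(t)=\sum_{i\in\mathcal V_{\ell-1}}h_{ij}(t)x_i(t)+z_j(t)\in\mathbb C^\tau, \tag{1}$$

where the noise has i.i.d. $\mathcal{CN}(0,1)$ entries. We write $h_j(t)$ for the vector of gains into node $j$. Logarithms are binary, and rates are in bits per letter.

Let $S_\ell(t)$ be the gain matrix of hop $\ell$. It comes with an *estimate* $\hat S_\ell(t)$, a random vector having an arbitrary joint law with it. The estimate could be a constant, the matrix itself, or the leading bits of its entries. The pairs $(S_\ell(t),\hat S_\ell(t))$ are i.i.d. in $t$, independent across hops, and independent of the noise and the message. We assume $\mathbb E|h_{ij}(t)|^2<\infty$. Omitting $t$ denotes a block of $n$ letters.

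Every node knows all the estimates $\hat S$ in advance. A node in layer $\ell$ also knows $S_{\le\ell}=(S_1,\ldots,S_\ell)$. Thus a transmitter knows its outgoing gains only through their estimates.

In a $(2^{nR},n)$ code, the message $W$ is uniform and the source sends a function $f_0(W,\hat S)$. Relay $j\in\mathcal V_\ell$ sends a function $x_j$ of $(y_j,\hat S,S_{\le\ell})$, with the layers operating in turn. Every transmitted block has energy at most $n\tau$. The destination decodes from $(y_M,\hat S,S)$. The capacity under vanishing average error probability is denoted by $C$.

### B. Digital and nominal codes

A sequence of codes with $n\to\infty$ is *digital* if there are functions $f_j$, called *targets*, such that

$$\Pr\{x_j\ne f_j(W,\hat S,S_{\le\ell})\}\to0$$

for every layer $\ell$ and every relay $j\in\mathcal V_\ell$. A relay's transmission may thus depend on the message and the gains in any way, but not on the noise. We may assume that the targets obey the energy constraint.

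Lifted codes and decode-and-forward codes are digital. So are compute-and-forward codes, under any rule for choosing the equations.

A digital sequence is *nominal* if its targets depend only on $(W,\hat S)$. Its relays may still use the true gains to decode, but the source knows in advance what each of them will send.

Let $C_{\rm dig}$ and $C_{\rm nom}$ be the suprema of the rates achievable by digital and nominal codes. Clearly $C_{\rm nom}\le C_{\rm dig}\le C$.

## III. Converting a digital code into a nominal code

The conversion has two steps.

*Freezing the gains:* Draw a fictitious fading sequence from the conditional law of $S$ given $\hat S$, and reveal it to all nodes. Each relay now aims at the target it would have had under the fictitious gains. Its reception still passes through the true gains, which may differ from the fictitious ones in every letter. We will show that only $o(n)$ bits of uncertainty about the target remain.

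*Pruning the codewords:* The source can compute the new targets. It can therefore remove the remaining uncertainty by pruning, as in [1], at a cost of $o(n)$ bits.

*Theorem 3.1:* For every layered network of Section II, with any fixed coherence time and any joint law of gains and estimates allowed there,

$$C_{\rm dig}=C_{\rm nom}.$$

The fading may be discrete, the gains within a hop may be correlated, and different relays may have different statistics. In all these cases, the part of the gains that the transmitters do not know can help a relay to decode, but gives it nothing better to decode.

## IV. Proof of Theorem 3.1

We first explain the idea. Gaussian noise occasionally replaces a received letter by one that is independent of the input. Suppose a genie undoes these rare erasures. The relay can then discard a small fraction of its letters and still decode. It can also pretend that the gains on the discarded letters were different, and so decode the targets of nearby fading sequences.

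A fictitious fading sequence is far from the true one, so this does not yet suffice. The first step below shows that the targets of nearby sequences, taken together, nearly determine the target of a distant one.

### A. The proof

*1) A blowing-up lemma for entropy:* For $v\in\{0,1\}^k$, let $\bar v$ be its complement. Distances in the cube are Hamming distances.

*Lemma 4.1:* Let $k\ge2$ be a power of two, and let $(U_v)_{v\in\{0,1\}^k}$ be finite-valued random variables with joint entropy $N$. Put $F^v_r=(U_u:\operatorname{dist}(u,v)\le r)$. For $0<\theta\le1$,

$$2^{-k}\sum_vH(U_{\bar v}\mid F^v_{\theta k})\le\frac{N}{\theta^2\log k}. \tag{2}$$

The same holds when all entropies are conditioned on a common random variable.

*Proof:* Call $F^v=(F^v_r)_{r\in\mathbb R}$ the *chain* at $v$. It is empty for $r<0$, contains all the variables for $r\ge k$, and changes only at integers. For chains $F,G$ and $\sigma\ge0$, define

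$$e_\sigma(F,G)=\int_{\mathbb R}H(F_r\mid G_{r+\sigma})\,dr,$$

$$D(F,G)=2\int_0^\infty[e_\sigma(F,G)+e_\sigma(G,F)]\,d\sigma.$$

The triangle inequality for conditional entropy gives

$$e_{\sigma+\sigma'}(F,F')\le e_\sigma(F,G)+e_{\sigma'}(G,F'). \tag{3}$$

Fix two chains $F,F'$. For a third chain $G$, set

$$\alpha_G(r,s)=H(G_{(r+s)/2}\mid F_r,F'_s),\qquad \beta_G(r,s)=I(F_r;F'_s\mid G_{(r+s)/2}).$$

We claim that

$$\iint(\alpha_G+\beta_G)\,dr\,ds=D(F,G)+D(F',G)-\tfrac12D(F,F'). \tag{4}$$

By inclusion–exclusion, there is a signed measure $\lambda$ on $\{0,\ldots,k\}^3$ with

$$\lambda\{x>r,\ y>s,\ z>\mu\}=N-H(F_r,F'_s,G_\mu).$$

Its total mass is $N$, so

$$H(F_r,F'_s,G_\mu)=\lambda\{x\le r\text{ or }y\le s\text{ or }z\le\mu\}.$$

Both sides of (4) are linear in $\lambda$, and it suffices to check a unit mass at $(x,y,z)$.

For this mass, $\alpha_G$ is the indicator of $\{r<x,\ s<y,\ r+s\ge2z\}$, and $\beta_G$ is the indicator of $\{r\ge x,\ s\ge y,\ r+s<2z\}$. Their total area is $\frac12(x+y-2z)^2$. Likewise $D(F,G)=(x-z)^2$, $D(F',G)=(y-z)^2$ and $D(F,F')=(x-y)^2$. This proves (4).

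Next we show that any two chains $G,G'$ satisfy

$$4\sigma\,e_\sigma(G',G)\le\iint(\alpha_{G'}+\beta_G)\,dr\,ds. \tag{5}$$

Fix $\mu$, and write $Q=G'_\mu$, $V=G_{\mu+\sigma}$ and $\psi(s)=H(Q\mid F'_s,V)$. With $r=2\mu-s$,

$$\begin{aligned}
\psi(s)&=H(Q\mid F_r,F'_s,V)+I(Q;F_r\mid F'_s,V)\\
&\le\alpha_{G'}(r,s)+I(F'_{s+2\sigma};F_r\mid F'_s,V)+I(Q;F_r\mid F'_{s+2\sigma},V)\\
&\le\alpha_{G'}(r,s)+\beta_G(r,s+2\sigma)+\psi(s+2\sigma).
\end{aligned}$$

Both inequalities use that $F'_s$ is part of $F'_{s+2\sigma}$. Since $\psi$ equals $H(Q\mid V)$ for $s<0$ and vanishes for $s\ge k$,

$$\int[\psi(s)-\psi(s+2\sigma)]\,ds=2\sigma H(Q\mid V).$$

Integrating over $s$ and $\mu$, with $d\mu=dr/2$, gives (5).

Let $D_d$ and $e_{\sigma,d}$ be the averages of $D$ and $e_\sigma$ over ordered pairs of vertices at distance $d$, and put $p_d=D_d/d^2$. Choose uniformly a vertex $v$ and two disjoint sets of $d$ coordinates. Let $F=F^v$. Let $G,G'$ be the chains at the vertices obtained by flipping one of the sets, and let $F'$ be the chain obtained by flipping both. The roles of $G$ and $G'$ are symmetric, so averaging (4) and (5) gives

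$$4\sigma\,e_{\sigma,2d}\le2D_d-\tfrac12D_{2d}=2d^2(p_d-p_{2d}). \tag{6}$$

If $F,G$ belong to adjacent vertices, then $F_i$ is part of $G_{i+1}$ and $G_i$ is part of $F_{i+1}$. Hence

$$D(F,G)=\sum_i[H(F_i\mid G_i)+H(G_i\mid F_i)]\le\sum_i[H(G_{i+1}\mid G_i)+H(F_{i+1}\mid F_i)]\le2N.$$

Thus $p_1\le2N$, while $p_k\ge0$. Some $d\in\{1,2,4,\ldots,k/2\}$ therefore has $p_d-p_{2d}\le2N/\log k$. For this $d$, (6) gives

$$e_{\theta d,2d}\le\frac{dN}{\theta\log k}.$$

Travel from $\bar v$ to $v$ by flipping the coordinates in random order, $2d$ at a time. Applying (3) to these $k/(2d)$ steps gives

$$e_{\theta k/2,k}\le\frac{kN}{2\theta\log k}.$$

Restricting the defining integral to $0\le r\le\theta k/2$ shows that $e_{\theta k/2,k}$ is at least $\theta k/2$ times the left side of (2). This proves (2). The argument is unchanged by common conditioning. ∎

*2) Decoding through resampled gains:* We apply the lemma to a single receiver. Below, $T$ is known at both ends of the channel and $S$ is known only to the receiver.

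*Lemma 4.2:* Given $\tau$ and $R,P,\eta>0$, there is a $\delta>0$ such that the following holds for every $n$. Let $W$ take at most $2^{nR}$ values, and let $W,S(1),\ldots,S(n)$ be conditionally independent given $T$. Let

$$Y(t)=m_t(W,T,S(t))+Z(t)\in\mathbb C^\tau,\qquad \sum_t\mathbb E\|m_t(W,T,S(t))\|\le nP,$$

where $Z$ is independent noise with i.i.d. $\mathcal{CN}(0,1)$ entries. Let $(S',Y')$ be a conditionally independent copy of $(S,Y)$ given $(W,T)$. For any finite-valued $U=f(W,T,S)$,

$$H(U\mid Y,S,T)\le\delta n\quad\Longrightarrow\quad H(U\mid Y',S',S,T)\le\eta n.$$

In the conclusion, $S$ only specifies the function to be decoded. The observation has passed through $S'$.

*Proof:* Write $S^0=S'$, $S^1=S$, $\mathcal F=(T,S^0,S^1)$ and $m^i_t=m_t(W,T,S^i(t))$. For a threshold $A$, call $t$ *bad* if $\max_i\|m^i_t\|>A$, and *good* otherwise. The expected fraction of bad letters is at most $2P/A$.

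Let $\phi$ be the noise density, and let $q$ be the uniform density on the unit ball of $\mathbb C^\tau$. Choose a power of two $\theta\le1/2$ so small that $\phi(\cdot-m)\ge\theta q$ whenever $\|m\|\le A$. Given $(W,\mathcal F)$, draw independent enhanced outputs $\tilde Y^i(t)$ with densities

$$\tilde\phi^i_t=\begin{cases}\big(\phi(\cdot-m^i_t)-\theta q\big)/(1-\theta),&t\text{ good},\\ \phi(\cdot-m^i_t),&t\text{ bad}.\end{cases}$$

At a good letter, replacing the enhanced output by a sample from $q$ with probability $\theta$ reproduces the Gaussian channel. Let $B$ record the set of bad letters and both enhanced outputs at those letters.

Take a power of two $k\ge1/\theta$. Give the letters independent uniform labels $J(t)\in\{1,\ldots,k\}$, independent of everything else. For $v\in\{0,1\}^k$, form $S^v$ and $\tilde Y^v$ by using the superscript $v_{J(t)}$ at letter $t$. Put $U_v=f(W,T,S^v)$.

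We claim that

$$H(U_u\mid\tilde Y^v,B,J,\mathcal F)\le\delta n\quad\text{if }\operatorname{dist}(u,v)\le\theta k. \tag{7}$$

Fix a set of exactly $\theta k$ labels containing those on which $u$ and $v$ differ. Modify $\tilde Y^u$ by substituting a fresh sample from $q$ at each good letter whose label is in this set. Call the result $\hat Y$. It can be generated from $(\tilde Y^v,B,J)$.

The two state sequences are exchangeable letter by letter, so $J$ is independent of $(W,T,S^u,S^{\bar u})$. The latter variables determine the bad letters. Conditioned on them, substitutions occur independently with probability $\theta$ at the good letters. Hence $(W,T,S^u,\hat Y)$ has the law of $(W,T,S,Y)$, and (7) follows by data processing.

Given $(J,\mathcal F)$, all the $U_v$ are functions of $W$, so their joint conditional entropy is at most $nR$. Lemma 4.1 and (7) show that, for some $v$,

$$H(U_{\bar v}\mid\tilde Y^v,B,J,\mathcal F)\le\frac{nR}{\theta^2\log k}+2^k\delta n.$$

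Exchanging the two superscripts at the letters with $v_{J(t)}=1$ preserves the joint law and acts bijectively on $(B,J,\mathcal F)$. The left side is therefore the same for every $v$. Taking $v=0$ and dropping the independent labels,

$$H(U\mid\tilde Y^0,B,\mathcal F)\le\frac{nR}{\theta^2\log k}+2^k\delta n. \tag{8}$$

It remains to remove the enhancement. Generate $Y'$ from $\tilde Y^0$ by independent substitutions of probability $\theta$ at the good letters. Let $\Lambda$ record whether each letter is bad, substituted, or neither. Let $\mathcal T$ be the set of letters of the first two kinds, and let $\tilde Y_{\mathcal T}$ contain both enhanced outputs on $\mathcal T$.

Put $\rho=\theta+2P/A$, so that $\mathbb E|\mathcal T|\le\rho n$. For $\rho\le1/2$ we have $H(\Lambda)\le n(h_2(\rho)+\rho)$, where $h_2$ is the binary entropy. Since $(Y',\Lambda,\tilde Y_{\mathcal T})$ determines $(\tilde Y^0,B)$,

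$$H(U\mid Y',\mathcal F)\le H(U\mid\tilde Y^0,B,\mathcal F)+H(\Lambda)+I(W;\tilde Y_{\mathcal T}\mid Y',\Lambda,\mathcal F). \tag{9}$$

The outputs $Y'_{\mathcal T}$ are generated from $(\tilde Y_{\mathcal T},\Lambda)$ and fresh randomness. Hence, for any density $q^*$, the last term of (9) is at most

$$I(W;\tilde Y_{\mathcal T}\mid Y'_{\mathcal T^c},\Lambda,\mathcal F)\le\mathbb E\sum_{t\in\mathcal T}\sum_{i=0}^1D_{\rm KL}(\tilde\phi^i_t\,\|\,q^*).$$

Take $q^*(y)$ proportional to $e^{-\sqrt{\|y\|}}$. Since $\tilde\phi^i_t\le2\phi(\cdot-m^i_t)$, each divergence is at most $c_\tau(1+\|m^i_t\|^{1/2})$, where $c_\tau$ depends only on $\tau$. Combining (8), (9) and Cauchy–Schwarz,

$$\frac1nH(U\mid Y',\mathcal F)\le h_2(\rho)+\rho+2c_\tau\big(\rho+\sqrt{\rho P}\big)+\frac{R}{\theta^2\log k}+2^k\delta.$$

Choose $A$ large, then $\theta$ small, then $k$ large, and finally $\delta$ small. The right side is then at most $\eta$. ∎

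*3) Pruning:* We use the pruning argument of [1] in the following form.

*Lemma 4.3:* Let $W$ be uniform on $2^{nR}$ messages. Let $U_0,\ldots,U_M$ be finite-valued functions of $(W,\hat S)$, with $U_M$ determining $W$. Suppose that each node $j<M$ sends a function of $(U_j,\hat S)$ obeying the energy constraint, and that the resulting receptions satisfy

$$\sum_{\ell=1}^L\sum_{j\in\mathcal V_\ell}H(U_j\mid y_j,S_\ell,\hat S)\le n\kappa.$$

Then $C_{\rm nom}\ge R-\kappa$.

*Proof:* Repeat the scheme independently $\nu$ times and fix $\epsilon>0$. The Slepian–Wolf theorem [14] gives a bin index for each sequence $U_j^\nu$, $j\ge1$, from which node $j$ can recover that sequence using its observations. The tuple of indices takes at most $\Gamma=2^{\nu n(\kappa+\epsilon)}$ values. When all nodes send their prescribed signals, the probability of any decoding failure tends to zero as $\nu\to\infty$.

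Fix the estimates, and let $\varepsilon(\hat s)$ be the conditional failure probability. Partition the messages by their tuple of indices. Classes with fewer than $2^{\nu nR}/(4\Gamma)$ members contain at most a quarter of the messages. Classes with failure probability above $2\varepsilon(\hat s)$ contain at most half. Choose a class of neither kind, and keep its best $\lceil2^{\nu nR}/(4\Gamma)\rceil$ messages.

Every node knows the estimates, and hence knows this class and its bin indices. Let each relay decode and then send the corresponding signal. By induction over the layers, the network follows the prescribed scheme unless one of the above failures occurs. This has probability at most $2\mathbb E\varepsilon(\hat S)\to0$. The resulting codes are nominal, and their rate tends to $R-\kappa-\epsilon$ whenever this is positive. ∎

*4) Freezing the gains throughout the network:* Take digital codes achieving rate $R$. For each relay, let $U_j$ be the least message having the same target as $W$ under the given gains and estimates. Put $U_0=U_M=W$.

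Let $y_j^*$ be the reception of $j\in\mathcal V_\ell$ when the preceding layer sends its targets. With probability tending to one, $y_j=y_j^*$ and node $j$ produces its own target, or $W$ if $j=M$. Fano's inequality gives

$$H(U_j\mid y_j^*,\hat S,S_{\le\ell})=o(n). \tag{10}$$

Let $S'$ be a conditionally independent copy of $S$ given $\hat S$, independent of the message. Let $y'_j$ be the reception when the same targets are sent through the gains $S'$, with fresh noise.

Apply Lemma 4.2 with $T=(\hat S,S_{\le\ell-1})$ and state $S_\ell$. By Cauchy–Schwarz and the energy constraint, its moment condition holds with any $P\ge(M\tau\,\mathbb E\|h_j(t)\|^2)^{1/2}$. For any $\eta>0$ and all large $n$, we obtain

$$\sum_\ell\sum_{j\in\mathcal V_\ell}H(U_j\mid y'_j,S'_\ell,\hat S,S)\le M\eta n.$$

Represent $S$ as a function of $\hat S$ and an independent uniform seed. For some value of the seed, the same bound holds conditioned on that value. Fix it.

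Every $U_j$ is now a function of $(W,\hat S)$, and the target of node $j$ is a function of $(U_j,\hat S)$. The pair $(S',\hat S)$ has the law of the true gains and their estimates. Lemma 4.3 gives $C_{\rm nom}\ge R-M\eta$. Letting $\eta\to0$ proves Theorem 3.1. ∎

## V. Gains with $b$ unknown bits

Let $\tau=1$ and $M\ge2$. Suppose every pair of nodes in consecutive layers is joined by a gain

$$h_{ij}(t)=\hat h_{ij}+2^bg_{ij}(t), \tag{11}$$

where $b\ge0$ is an integer and the constants $\hat h_{ij}$ are the only estimates. The $g_{ij}(t)$ are i.i.d. over links and time, with density at most $1$ and $\mathbb E|g_{ij}(t)|^2\le1$.

A uniform $g_{ij}(t)$ on the unit square models ignorance of the fractional part and the last $b$ integer bits of each real coordinate. The law $\mathcal{CN}(0,1)$ is also allowed.

Let $C_b$ be the capacity of the Gaussian network with the fixed gains $2^{-b}\hat h_{ij}$. All implied constants below are absolute.

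*Theorem 5.1:* Every layered network with gains (11) satisfies

$$C_{\rm dig}\ge2b+C_b-O(M\log M) \tag{12}$$

and

$$C_{\rm dig}\le2b+\min_{1\le\ell\le L}\sum_{j\in\mathcal V_\ell}\log\big(1+4^{-b}\|\hat h_j\|^2\big)+O(M\log(M+b)). \tag{13}$$

The term $2b$ appears only once in (13), however many relays the layer contains.

*Corollary 5.2:* Consider a network with gains (11) and two layers of $K\ge2$ relays. Let the nominal matrix $(\hat h_{ij})$ of the middle hop be $a$ times a unitary matrix, where $a\ge2^b$. If the nominal gains of the first and last hops are sufficiently large, then

$$C=2K\log a+O(K\log K),$$

$$C_{\rm dig}=2K\log a-2(K-1)b+O(K\log(K+b)).$$

For fixed $K$, the gap $C-C_{\rm dig}$ stays bounded along a family of these networks if and only if $b$ stays bounded.

In the proofs we write $c=2^b$.

### A. Lifting with $b$ unknown bits

We lift a superposition code at reduced power and place a common stream above it. This is the familiar rate-splitting construction for broadcasting with imperfect estimates; see, e.g., [15].

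By [2, Lemma 3.3], the discrete superposition model for the gains $\hat h_{ij}/c$ has capacity at least $C_b-O(M\log M)$. Discarding incorrectly decoded codewords gives a zero-error code of such a rate. Its transmit symbols satisfy $|\xi_i|\le\sqrt2$, and its receptions are

$$r_j=\sum_i\big[[\hat h_{ij}/c]\,\xi_i\big],$$

where $[\cdot]$ truncates real and imaginary parts to integers.

Add to the message one independent symbol $w$ per channel use, with real and imaginary parts independent and uniform on $\{0,1/c,\ldots,1-1/c\}$. This adds $2b$ to the rate. Let $U_j$ be the block of pairs $(r_j,w)$ for $j\ge1$, and let $U_0$ be the whole message. Node $i$ sends

$$x_i=\tfrac13(\zeta_iw+\xi_i/c),$$

where the $\zeta_i$ are independent uniform phases, known to all nodes. Then $|x_i|\le1$.

For any $V\in\mathbb Z+\imath\mathbb Z$ and any complex estimate $\hat V$,

$$H(V\mid\hat V)\le3\,\mathbb E\log(1+|V-\hat V|)+O(1). \tag{14}$$

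This follows by comparing the conditional law of $V$ with the weights $(1+|v-\hat V|)^{-3}$, whose sum is uniformly bounded.

Put $\sigma_j=\sum_i\zeta_ih_{ij}$ and $\mu_j=\max_i|h_{ij}|$. Estimate $cw$ by $3cy_j/\sigma_j$. Since $|\sigma_j|\le M\mu_j$,

$$1+\Big|\frac{3cy_j}{\sigma_j}-cw\Big|\le\frac{\mu_j}{|\sigma_j|}\Big(3M+\frac{3c|z_j|}{\mu_j}\Big).$$

Jensen's formula, applied to the phase of the largest gain, gives $\mathbb E\log(\mu_j/|\sigma_j|)\le0$. The density bound gives $\mathbb E(c/\mu_j)\le1+2\pi$. By (14), the uncertainty about $w$ at node $j$ is $O(\log M)$ per symbol.

Given $w$, estimate $r_j$ by $3y_j-\sigma_jw$. The error is at most $\sum_i(\sqrt2|g_{ij}|+4)+3|z_j|$, which has mean $O(M)$. Another $O(\log M)$ bits therefore suffice.

Some fixed choice of phases thus satisfies Lemma 4.3 with $\kappa=O(M\log M)$. This proves (12).

### B. The converse

By Theorem 3.1, it suffices to consider nominal codes. Fix a layer and number its nodes $1,\ldots,K$. The targets $X(t)$ of the preceding layer depend only on $W$ and satisfy $\sum_t\|X(t)\|^2\le nM$. Put $Y_j(t)=h_j(t)^{\mathsf T}X(t)+z_j(t)$.

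*Lemma 5.3:* For any function $Q$ of $W$ and distinct nodes $i,j$ of the layer,

$$I(X;Y_j\mid Q,h_j)-I(X;Y_i\mid Q,h_i)\le n\big[\log(1+\|\hat h_j\|^2/c^2)+O(\log(M+b))\big].$$

*Proof:* Draw a fresh sample $X'$ from the conditional law of $X$ given $(Q,Y_i,h_i)$. Put

$$\Delta=X-X',\qquad \lambda_t=\log(1+c^2\|\Delta(t)\|^2).$$

Each of $(X,Q)$ and $(X',Q)$ is independent of $h_i$, and the gains are independent over time. Hence

$$\begin{aligned}
I(X;Y_i\mid Q,h_i)&\ge I(X;X'\mid Q,h_i)\\
&=I(X;X'\mid Q)+I(h_i;X,X',Q)\\
&\ge I(X;X'\mid Q)+\sum_tI(h_i(t);\Delta(t)).
\end{aligned} \tag{15}$$

The variable $h_i(t)^{\mathsf T}\Delta(t)$ is a difference of two $\mathcal{CN}(0,1)$ variables, so its second moment is at most $4$. For a fixed vector $d$, the density bound gives

$$\mathbb E\,e^{-|h_i(t)^{\mathsf T}d|^2}\le\min\Big\{1,\frac{\pi}{c^2\|d\|_\infty^2}\Big\}\le\frac{1+\pi M}{1+c^2\|d\|^2}.$$

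The variational formula for relative entropy therefore yields

$$I(h_i(t);\Delta(t))\ge\mathbb E\lambda_t-\log(1+\pi M)-4\log e. \tag{16}$$

The gains $h_j$ are independent of $(X,X',Q)$. Writing $\mathsf h$ for differential entropy, we have

$$I(X;Y_j\mid Q,h_j)\le I(X;X'\mid Q)+\sum_t\Big[\mathsf h\big(h_j(t)^{\mathsf T}\Delta(t)+z_j(t)\big)-\log\pi e\Big]. \tag{17}$$

Let $s_t=\lceil\lambda_t\rceil$. Given $s_t$, the variable inside $\mathsf h$ has second moment at most $2^{s_t}(2M+2)(1+\|\hat h_j\|^2/c^2)$. The $t$-th summand in (17) is thus at most

$$H(s_t)+\mathbb E\lambda_t+\log(1+\|\hat h_j\|^2/c^2)+O(\log M).$$

Finally, $H(s_t)\le\log(e(1+\mathbb Es_t))$, and the energy constraint gives $n^{-1}\sum_t\mathbb Es_t\le1+\log(1+4Mc^2)$. By concavity, $n^{-1}\sum_tH(s_t)=O(\log(M+b))$. Subtracting (15) from (17) and using (16) proves the lemma. ∎

Now let $U_1,\ldots,U_K$ be the variables of Section IV-A4 for this layer. They are functions of $W$ alone. From them, and from gains and noise independent of $W$, one can simulate the rest of the network and recover $W$ with vanishing error. Thus $nR\le H(U_1,\ldots,U_K)+o(n)$.

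The gains into other nodes are independent of $(W,Y_j,h_j)$, so (10) gives $H(U_j\mid Y_j,h_j)=o(n)$. Consequently,

$$\begin{aligned}
nR-o(n)&\le\sum_{j=1}^KI(U_j;Y_j\mid U_{<j},h_j)\\
&=\sum_{j=1}^K\big[I(X;Y_j\mid U_{<j},h_j)-I(X;Y_j\mid U_{\le j},h_j)\big]\\
&\le I(X;Y_1\mid h_1)+\sum_{j=2}^K\big[I(X;Y_j\mid U_{<j},h_j)-I(X;Y_{j-1}\mid U_{<j},h_{j-1})\big].
\end{aligned}$$

The first term is at most

$$n\log(1+M\,\mathbb E\|h_1(t)\|^2)\le n\big[2b+\log(1+\|\hat h_1\|^2/c^2)+O(\log M)\big].$$

Lemma 5.3 bounds the remaining terms. This proves (13), and with it Theorem 5.1. ∎

### C. Proof of Corollary 5.2

Here $M=2K+1$. Let $\mathbf H$ be the gain matrix of the middle hop. Bounding the received powers on that hop gives $C\le2K\log a+O(K\log K)$.

When the outer hops are sufficiently strong, the first relay layer can decode the message and act as a $K$-antenna transmitter. The second layer can forward finely quantized receptions in turn. Hence

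$$C\ge\mathbb E\log\det(I+\mathbf H\mathbf H^*)-1\ge2\,\mathbb E\log|\det\mathbf H|-1.$$

For a row $g$ of perturbations, a fixed nonzero vector $\beta$, and $0<u\le1/2$, the density and second-moment bounds give

$$\Pr\{|1+\beta^{\mathsf T}g|<u\}\le\min\Big\{\frac{\pi u^2}{\|\beta\|_\infty^2},\ 4K^2\|\beta\|_\infty^2\Big\}\le4Ku.$$

Integrating and rescaling, $\mathbb E\log|\alpha+\beta^{\mathsf T}g|\ge\log|\alpha|-\log(4eK)$ for all $\alpha$ and $\beta$. The determinant is affine in each row. Replacing the rows by their nominal values one at a time gives

$$\mathbb E\log|\det\mathbf H|\ge K\log a-K\log(4eK).$$

This proves the estimate for $C$.

The same relaying scheme on the fixed network gives $C_b\ge K\log(1+a^2/c^2)-1$. Every node of the second relay layer has $\|\hat h_j\|=a\ge c$. Both (12) and (13), the latter applied to that layer, now give $2b+2K\log(a/c)$ to within $O(K\log(K+b))$. ∎

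## VI. Concluding remarks

In layered networks with i.i.d. fading, the signals of a digital interface can be chosen from the transmitters' estimates alone, without loss of rate. In the networks of Corollary 5.2, each further bit withheld from those estimates costs $2(K-1)$ bits to leading order. Relays that forward quantized noise avoid this cost.

The results concern vanishing block error at the relays. The constant $\delta$ in Lemma 4.2 is extremely small, so the proof gives no useful bound for relays that tolerate a moderate symbol error rate. Lemma 4.2 also needs the gains to vary. If they are drawn once per block and make only one of two transmitters audible, a resampled receiver may hear the wrong transmitter. In particular, we do not settle the question raised in [7, Remark 1] for constant unknown gains.

It would be interesting to know whether a radius of order $\sqrt k$ suffices in Lemma 4.1, as it does in the classical blowing-up lemma.
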